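# Near-Optimal Tag Suppression against Linkage with Memoryless Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

An attacker who holds a noisy record of a user's tagging history may try to link it to the tags that the user publishes under another identity. We determine, up to logarithmic factors, how many tags must be suppressed to prevent this. Tags are i.i.d. with a profile known to the user. The record comes from a memoryless channel and is never seen by the user. The attacker knows the suppression rule and sees the order of the published tags, but not their original positions.

Suppose that the record carries χ²-information ε per tag. We construct an online rule that suppresses, in the long run, Õ(ε) tags for each tag published. It leaves the law of the stream unchanged and keeps the *total* mutual information between the record and the infinite published stream below any prescribed δ > 0. The hidden factors are polylogarithmic in 1/ε and in the reciprocal of the smallest category probability. Up to such factors, no profile-preserving rule can do better. In contrast, suppression by any random pattern independent of the tags leaks a linearly growing amount of information at every rate below one.

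*Keywords:* Privacy, tag suppression, linkage attacks, deletion channels

## 1. Introduction

People who tag resources on the Web leave records of their activity with many parties. A bookmarking site stores their tags, a tracker observes some of the pages they visit, and a second site holds ratings of related items. A pseudonym on one of these services gives little protection if its history can be matched with a record held by another.

Tag suppression is a defense that requires neither false data nor a trusted intermediary. Parra-Arnau, Rebollo-Monedero, Forné, Muñoz and Esparza [1] found the strategy that makes a user's histogram of tags as flat as possible for a given suppression rate. They also mention attackers who link profiles across servers. Their analysis, however, concerns one server and an attacker who cannot tell whether suppression is in use. We ask whether suppression can stop an informed attacker from making the link.

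### 1.1. Flat Profiles vs. Unlinkable Histories

Flattening a histogram conceals a fixed number of parameters. A noisy record of a history is a harder threat, because its evidence grows with every tag. Even a record that agrees with binary tags only 51% of the time eventually identifies their author. The user does not see the record, and so cannot know which tags supply the evidence.

Two facts, both proved below, suggest that suppression is of little use here. Deleting tags at random fails however many are deleted, as long as a positive fraction remains. Moreover, with $n$ categories and a full-rank channel, exact independence from the record costs a fraction $1-1/n$ of the tags if the law of the stream is to be preserved, no matter how weak the record is. We show that the cost is far smaller for weak records once an arbitrarily small total leakage is allowed.

### 1.2. Contribution and Plan of this Paper

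We assume i.i.d. tags with a known profile $q$, a memoryless record, and an attacker who does not see the original positions of the published tags. Let $q_1>0$ be the smallest probability in $q$, let $\varepsilon>0$ be the χ²-information of the record per tag, and put

$$\Gamma=\ln\frac{e}{q_1\min\{\varepsilon,1\}}. \tag{1}$$

Let $\sigma_{\rm link}$ be the critical suppression rate for making the lifetime leakage arbitrarily small while the published stream remains i.i.d. with law $q$. Our main result is

$$\frac{\varepsilon}{1000\,\Gamma}\;\le\;\frac{\sigma_{\rm link}}{1-\sigma_{\rm link}}\;\le\;C\,\varepsilon\,\Gamma^{C}, \tag{2}$$

where $C$ is an absolute constant. The upper bound is attained by an online rule that works against all memoryless records of strength at most $\varepsilon$ at once. The lower bound also holds for rules that see the whole history in advance.

Section 2 reviews related work. Sections 3 and 4 give the model and formulate the trade-off. Section 5 contains the theorems and their proofs, Sec. 6 gives two examples, and Sec. 7 concludes.

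## 2. State of the Art

The optimal strategy of [1] caps the largest entries of the histogram. It reaches the uniform profile at the critical rate $\sigma_{\rm crit}=1-nq_1$. Linkage by means of auxiliary records was demonstrated in [2], and matching through user statistics is analyzed in [3, 4]. Redaction with perfect privacy is studied in [5] for Markov sources, where a designated part of the data is protected.

Two lines of work are closest to ours. Bakirtas and Erkip study database matching under random deletions and noise [6]. They also treat adversarial deletions that follow one pattern for all users of a noiseless database, for which the matching capacity vanishes at the deletion fraction $1-\sum_x q_x^2$ [7]. Jeong and Pernice [8] prove that a uniform binary string and a random subsequence of it share linear information at every deletion probability below one. Theorem 5.2 extends this last conclusion to noisy records and arbitrary tag-independent patterns. Like [8], and like timing attacks on relayed traffic [9], its proof compares sums over long intervals. We know of no earlier rule that achieves bounded total leakage, or even zero leakage per tag, at a suppression rate that vanishes with the strength of an unseen record.

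Our construction uses several known ideas.

- Unpredictable paths were introduced by Benjamini, Pemantle and Peres [10], and Lemma 5.4 adapts the multiscale construction of Häggström and Mossel [11]. Such paths were used to conceal weak signals in [12].
- Lemma 5.5 is motivated by the Jeulin–Yor transformation [13], which causally turns a Brownian motion into another one that is independent of the original endpoint. We obtain a related effect from rejection sampling and the Laplace noise of differential privacy [14].
- The singular value expansion of a joint distribution is a standard tool in privacy [15].
- The final iteration gives up some radius of convergence in exchange for a much smaller error, as in KAM theory.

## 3. A Model of Linkage across Servers

### 3.1. User Model

The user's tags $X_1,X_2,\dots$ are i.i.d. on $[n]=\{1,\dots,n\}$, $n\ge2$, with law $q$, where $0<q_1\le\dots\le q_n$. The symbols may be categories or individual tags.

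A *rule* selects a subsequence $Y=(Y_1,Y_2,\dots)$ for publication, using only $q$, the sequence $X$ and private randomness. It is *online* if it publishes or suppresses each tag before seeing the next.

### 3.2. Adversarial Model

The attacker holds a *trace* $Z=(Z_1,Z_2,\dots)$. Each $Z_t$ takes finitely many values, and the pairs $(X_t,Z_t)$ are independent. For one such pair, let $P$ be its joint law, $Q$ the product of its marginals, and $\ell=P/Q$. Note that $\ell\le1/q_1$. The *strength* of the pair is its χ²-information

$$\chi^2(X_t;Z_t)=\mathrm E_Q(\ell-1)^2 .$$

An *$\varepsilon$-trace* has strength at most $\varepsilon$ at every position. A trace is *stationary* if all pairs have the same law.

The attacker knows $q$, the channels and the rule, and observes $Y$ as a sequence of symbols. The original positions of the published tags are not observed. This describes, for instance, a crawler that reads an ordered list without time stamps. We shall see in Sec. 5.3 that this assumption is necessary.

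### 3.3. Privacy Metric

We measure leakage in nats by

$$\mathrm I(Z;Y)=\sup_N \mathrm I(Z^N;Y^N),$$

where $Z^N=(Z_1,\dots,Z_N)$. This is a total over the user's lifetime and is not divided by $N$. If it is at most $\delta$, then by Pinsker's inequality no test distinguishes the user's own trace from an independent copy with advantage greater than $\sqrt{\delta/2}$.

### 3.4. Architecture

Our rule is built from two modules. A *scrambler* deletes tags, or blocks of tags, according to a random pattern that makes positions uncertain at every scale. A *canceller* deletes a few more tags, depending on their values, so that prescribed statistics of the input can no longer be estimated from the output.

Scrambling controls correlations that involve several blocks, and cancellation removes those that involve a single block. Alternating the two on longer and longer blocks drives the leakage to zero.

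## 4. Formulation of the Trade-Off between Linkability and Suppression

Let $K(N)$ be the number of tags published among the first $N$. A rule has *rate at most* $\sigma\in[0,1)$ if $\liminf K(N)/N\ge1-\sigma$ almost surely. It is *faithful* if $Y$ is i.i.d. with law $q$. A faithful rule preserves all the statistics of the stream, and its use cannot be detected from $Y$ alone. Corollary 5.9 shows how to flatten the profile afterwards.

For a stationary trace, define the *leakage-suppression function* and its critical rate by

$$\mathcal L(\sigma)=\inf \mathrm I(Z;Y),\qquad \sigma_{\rm link}=\inf\{\sigma:\mathcal L(\sigma)=0\},$$

where the first infimum is over faithful online rules of rate at most $\sigma$. The ratio $\sigma/(1-\sigma)$ is the number of tags suppressed per tag published.

## 5. Near-Optimal Tag Suppression

Sections 5.1–5.3 establish what cannot be achieved, and Secs. 5.4–5.6 give the construction. Throughout, $\|\cdot\|$ is the $L^2$ norm.

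We use the singular value expansion

$$\ell(x,z)=\sum_{a=0}^{n-1}\lambda_a\varphi_a(x)\psi_a(z).$$

Here the $\varphi_a$ form an orthonormal basis of $L^2(q)$, the $\psi_a$ with $\lambda_a>0$ are orthonormal, $\varphi_0=\psi_0=\lambda_0=1$, and $0\le\lambda_a\le1$. The strength equals $\sum_{a\ge1}\lambda_a^2$.

For a finitely supported multi-index $\alpha$, write $\varphi_\alpha=\prod_t\varphi_{\alpha_t}(X_t)$, and define $\psi_\alpha$ and $\lambda_\alpha$ likewise. The *degree* $|\alpha|$ is the number of nonzero entries. The span of the $\varphi_\alpha$ of a given degree does not depend on the bases, even if these vary with the position.

### 5.1. Exact Independence

**Proposition 5.1.** *Suppose that the trace is stationary and all $\lambda_a$ are positive. The least rate of a faithful rule with $\mathrm I(Z;Y)=0$ is $1-1/n$.*

**Proof** Independence gives $0=\mathrm E[\psi_\alpha|Y]=\lambda_\alpha \mathrm E[\varphi_\alpha|Y]$ for every $\alpha\ne0$. Hence $Y$ is independent of $X$. No embedding of $Y$ in $X$ is earlier than the greedy one, whose waiting times are i.i.d. with mean $\sum_xq_x/q_x=n$. This proves the lower bound. It is attained by drawing $Y$ in advance and waiting for its symbols one by one. □

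### 5.2. Failure of Sampling Rules

A *sampling rule* is given by a random binary sequence $\xi$, independent of $(X,Z)$ but otherwise arbitrary, and numbers $a_x\in(0,1]$. It publishes $X_t$ when $\xi_t=1$ and a fresh coin of bias $a_{X_t}$ shows heads. This class contains every tag-independent deletion pattern. It also contains the optimal strategy of [1], implemented with independent coins.

**Theorem 5.2.** *For every stationary trace of positive strength and every sampling rule of rate at most $\sigma<1$, there is $\kappa>0$ such that $\mathrm I(Z^N;Y^N)\ge\kappa N$ for all large $N$.*

**Proof** Let $D_t$ indicate that $X_t$ is published. Given $(D,\xi)$, the pairs $(X_t,Z_t)$ are independent, and the published ones have law proportional to $P(x,z)a_x$. Under this law the two coordinates are dependent. We can therefore choose $f,g$, bounded by 1 in absolute value, with

$$\mathrm Ef(Z_t)=0,\qquad \mathrm E[g(X_t)|D_t=1]=0,\qquad \gamma:=\mathrm E[f(Z_t)g(X_t)|D_t=1]>0.$$

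We first find a scale at which $K$ is nearly linear, by the usual orthogonality argument. Fix a large integer $M$ and put $J=M^4$. By monotonicity in $N$, we may assume that $M^{J+1}$ divides $N$. Let $D^{(i)}$ be the sequence obtained by averaging $D$ over consecutive intervals of length $M^i$. The differences $D^{(i)}-D^{(i+1)}$ are orthogonal in $\mathbb R^N$, and their squared norms sum to at most $N$. By Cauchy–Schwarz, some $i\in[J]$ satisfies

$$\mathrm E\sum_{t\le N}\big|D^{(i)}_t-D^{(i+1)}_t\big|\le N/M^2. \tag{3}$$

Put $w=M^i$. Call the intervals of length $w$ bins, and those of length $Mw$ blocks. Define $\hat K$ by rounding $K$ down to a multiple of $w/M$ at block endpoints and interpolating linearly. Each block increment of $\hat K$ takes at most $M^2+1$ values, so

$$\mathrm H(\hat K)\le \frac{N}{Mw}\ln(M^2+1).$$

Assign $Y_j$ to the bin $(t',t]$ if $\hat K(t')<j\le\hat K(t)$. Each bin receives at most $w$ tags. At a bin endpoint, $|K-\hat K|$ is at most $w/M$ plus the part of the sum in (3) that belongs to its block. A tag that is not assigned to its true bin has its index between $K$ and $\hat K$ at some bin endpoint. The expected number of such tags is therefore at most $2N/M+N/w\le3N/M$. With $\rho=(1-\sigma)/2$ and $M,N$ large, the expected number of correctly assigned tags is at least $\rho N$.

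Let $G_t$ be the sum of $g(Y_j)$ over the tags assigned to the bin containing $t$. Conditioning on $(D,\xi)$ gives

$$\mathrm E\sum_tf(Z_t)G_t\ge\gamma\rho N,\qquad \mathrm EG_t^2\le w.$$

The variational formula for relative entropy and Hoeffding's lemma yield, with $\tau=\gamma\rho/w$,

$$\mathrm I(Z^N;Y^N,\hat K)\ge \mathrm E\sum_t\Big(\tau f(Z_t)G_t-\frac{\tau^2}2G_t^2\Big)\ge\frac{\gamma^2\rho^2N}{2w}.$$

Choose $M$ so that $\ln(M^2+1)/M\le\gamma^2\rho^2/4$, subtract $\mathrm H(\hat K)$, and use $w\le M^J$. □

### 5.3. A Lower Bound for Profile-Preserving Rules

**Theorem 5.3.** *Let the trace be stationary with strength $\varepsilon>0$. Consider any rule, online or not, whose published histogram converges almost surely to $q$ and whose rate is at most $\sigma$, where*

$$\frac{\sigma}{1-\sigma}<\frac{\varepsilon}{1000\,\Gamma}.$$

*Then there are $\kappa>0$ and tests of $(Z^N,Y^N)$ that accept the true trace with probability tending to 1, and an independent copy with probability at most $e^{-\kappa N}$ for large $N$. In particular, $\mathrm I(Z^N;Y^N)$ grows linearly.*

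**Proof** Put $\omega=\varepsilon/(1000\Gamma)$, $\sigma_0=\omega/(1+\omega)$ and $m=\lfloor(1-\sigma_0)N\rfloor$. With probability tending to 1, the first $m$ published tags come from the first $N$ positions. Given $X$ and the rule's randomness, the $Z_t$ are independent channel outputs. Hence the empirical law of the pairs $(Y_j,Z_{\pi(j)})$, $j\le m$, along the true alignment $\pi$ converges in probability to $P$.

We describe two tests. Both reject unless the histogram of $Y^m$ is within a slowly vanishing distance of $q$, and both search over increasing maps $\pi:[m]\to[N]$.

*First test.* Write $I=\mathrm I(X_1;Z_1)$, and take $I'$ slightly smaller than $I$. Accept if $\prod_j\ell(Y_j,Z_{\pi(j)})\ge e^{mI'}$ for some $\pi$. The true trace passes with probability tending to 1. For an independent trace each product has mean 1, so it passes with probability at most $\binom Nm e^{-mI'}$. With $\mathrm H_2$ the binary entropy, this test succeeds unless

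$$I\le\frac{\mathrm H_2(\sigma_0)}{1-\sigma_0}\le\omega\big(1+\ln(1+1/\omega)\big). \tag{4}$$

*Second test.* For $\theta\ge30$, let $E=\{\ell>\theta\}$, $b=Q(E)$ and $a=P(E)\ge\theta b$, and suppose $b>0$. Accept if some $\pi$ puts at least $r=\lceil am/2\rceil$ pairs in $E$. Again the true trace passes with probability tending to 1.

For a given set of $r$ indices, the offsets $\pi(j)-j$ are nondecreasing, so they can be chosen in at most $\binom{N-m+r}{r}$ ways. An independent trace therefore passes with probability at most

$$\binom{N-m+r}{r}\frac{((b+o(1))m)^r}{r!}\le\Big(\frac{4e^2\omega b}{a^2}+\frac{2e^2b}{a}+o(1)\Big)^r .$$

If $b>60\omega/\theta^2$, both fractions in the parentheses are below $1/2$. Thus the test succeeds for some $\theta$ unless

$$Q(\ell>\theta)\le60\,\omega/\theta^2\quad\text{for all }\theta\ge30. \tag{5}$$

Suppose that (4) and (5) both hold. On $[0,30]$ we have $(x-1)^2\le60(x\ln x-x+1)$. Integrating (5) up to $1/q_1$, we obtain

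$$\varepsilon\le60I+\mathrm E_Q[\ell^2;\ell>30]\le60\,\omega\big(2+\ln(1+1/\omega)+2\ln(1/q_1)\big).$$

By (1), the last factor is at most $(6+\ln2000)\Gamma<14\Gamma$. This gives $\varepsilon\le0.84\,\varepsilon$, a contradiction. The claim about mutual information follows by data processing. □

If the original positions were visible, the first test would need no union bound. It would then succeed for every $\sigma<1$ and every $\varepsilon>0$.

### 5.4. Scrambling and Cancellation

A *finite rule* of length $L$ reads $L$ tags online and publishes a string $y$. Its *loss* is $1-\mathrm E|y|/L$. It is *faithful* if, for every string $w$ and symbol $x$,

$$\mathrm P(y\text{ begins with }wx)=q_x\,\mathrm P(y\text{ begins with }w\text{ and }|y|>|w|).$$

Concatenating independent faithful outputs preserves this property, as one sees by conditioning on the outputs that precede the one containing the next symbol. An infinite sequence with this property is i.i.d. with law $q$.

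For a finite rule and $u\ge1$, define

$$F(u)=\sup_{\varepsilon\text{-traces}}\ \sum_{\alpha\ne0}u^{|\alpha|}\lambda_\alpha^2\,\big\|\mathrm E[\varphi_\alpha|y]\big\|^2 .$$

The likelihood ratio of $(Z^L,y)$ with respect to the product of its marginals is $\sum_\alpha\lambda_\alpha\psi_\alpha \mathrm E[\varphi_\alpha|y]$. Consequently, for every $\varepsilon$-trace,

$$\mathrm I(Z^L;y)\le\chi^2(Z^L;y)\le F(1). \tag{6}$$

Further processing of $y$ with fresh randomness cannot increase any of the norms $\|\mathrm E[\varphi_\alpha|y]\|$. We use this fact repeatedly.

**Lemma 5.4 (Scrambling).** *Let $m\ge1$, $0<s\le1$ and $\Lambda=20\ln^2(m+2)/s$. There is a random increasing map $\pi:[m]\to[m+\lfloor sm\rfloor]$ such that, for every $r\ge1$,*

$$\sum_{|I|=r}p_I\le\Lambda^r,\qquad\text{where}\quad p_I=\sum_{|A|=r}\mathrm P(\pi(A)=I)^2 .$$

**Proof** Let $h=\lceil\log_2(m+1)\rceil$, take independent uniform variables $U_{i,a}$ on $[0,1]$, and set

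$$\pi(j)=j+\Big\lfloor\frac sh\sum_{i=0}^{h-1}\sum_{t\le j}U_{i,\lceil t/2^i\rceil}\Big\rfloor .$$

An interval $(j',j]$ of length $g$ contains a dyadic interval of length $2^i\ge g/4$. The variable attached to that dyadic interval does not affect $\pi(1),\dots,\pi(j')$. Given all the other variables, it makes the expression inside the floor for $\pi(j)$ uniform on an interval of length at least $sg/(4h)$. Thus, given $\pi(1),\dots,\pi(j')$, each value of $\pi(j)$ has probability at most $4h/(sg)$.

If $A$ has successive gaps $g_1,\dots,g_r$, starting from 0, it follows that

$$\sum_I\mathrm P(\pi(A)=I)^2\le\max_I\mathrm P(\pi(A)=I)\le\prod_{a=1}^r\frac{4h}{sg_a}.$$

Summing over the gaps gives at most $(4h(1+\ln m)/s)^r\le\Lambda^r$. □

To *scramble* i.i.d. objects $y_i$, which may be tags or outputs of blocks, we draw $\pi$ in advance and keep $y'_j=y_{\pi(j)}$. The kept objects are i.i.d. and independent of $\pi$. If $g$ has mean zero in each of its arguments, then

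$$\mathrm E[g(y_I)|y']=\sum_A\mathrm P(\pi(A)=I)\,g(y'_A),\qquad \big\|\mathrm E[g(y_I)|y']\big\|^2=p_I\|g\|^2, \tag{7}$$

because the summands are orthogonal. In particular, scrambling individual tags preserves degree. Also, the matrix $\mathrm P(\pi(j)=i)$ has row and column sums at most 1, so its operator norm is at most 1.

**Lemma 5.5 (Cancellation).** *Consider a faithful finite rule of length $L$ with output $y$. Let $v_1,\dots,v_M$ be mean-zero functions of $y$, bounded in absolute value by $V\ge1$. Let $0<s\le1/2$, $b=8LMV/s$ and $B\ge1/s$. Run the rule on $B$ consecutive blocks, obtaining $y_1,\dots,y_B$.*

*Using only these strings and fresh randomness, one can suppress further tags online so that the resulting rule is faithful, its loss is larger by at most $2s$, and its output $Y$ satisfies*

$$\sum_{i=1}^B\sum_{a=1}^M\big\|\mathrm E[v_a(y_i)|Y]\big\|^2\le\frac{b^4}{\sqrt B}.$$

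**Proof** Write $v=(v_1,\dots,v_M)$. We first hide the sum of $v$ over a group of blocks, with an error that does not depend on the size of the group.

*The procedure for one group.* Append an end symbol $\#$ to each string. For a prefix $w$, let $\mu(w)=\mathrm E[v(y)\mid y\#\text{ begins with }w]$, let $\nu$ be the conditional law of the next symbol, and put $d(x)=\mu(wx)-\mu(w)$. Then

$$\sum_x\nu(x)d(x)=0,\qquad |d(x)|_1\le2MV.$$

Keep a secret register $R\in\mathbb R^M$ and a density $p$. Initially $R=R_0$ has independent Laplace coordinates of scale $b$, and $p$ is its density. On reading $x$ after the prefix $w$, set

$$p'(r)=\sum_{x'}\nu(x')\,p(r-d(x')),\qquad c=e^{-4MV/b},$$

and accept $x$ with probability

$$c\,\frac{p'(R+d(x))}{p(R)}. \tag{8}$$

In either case, replace $R$ by $R+d(x)$ and $p$ by $p'$. Accepted symbols other than $\#$ are published. After a rejection, the rest of the block is suppressed without being read.

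The density $p$ is always a mixture of translates of the initial density, and it always has mean zero. In particular, $p(r')/p(r)\le e^{|r'-r|_1/b}$, which shows that (8) is at most 1.

*The invariant.* The *transcript* lists the accepted symbols and marks each rejection without giving the rejected symbol. It determines $p$ and the current prefix. We claim that, given the transcript, $R$ has density $p$.

Assume this before a step. The next symbol has law $\nu$ and is conditionally independent of $R$. The joint density of accepting $x$ and reaching the register value $r$ is

$$\nu(x)\,p(r-d(x))\cdot c\,\frac{p'(r)}{p(r-d(x))}=c\,\nu(x)\,p'(r).$$

The overall density of the new register is $p'$, so the joint density of a rejection and the value $r$ is $(1-c)p'(r)$. This proves the claim.

The same calculation shows that, given the transcript, the next step publishes $x\in[n]$ with probability $c\nu(x)$, which is proportional to $q_x$. Hence the output is faithful. A block suffers a rejection with probability at most $(L+1)(1-c)\le s$.

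At the end of the group, $R-R_0$ is the sum of $\mu$ over the parts of the blocks that were read. The unread parts have no effect on the procedure, so this sum is the conditional expectation of $\sum_j v(y_j)$ given everything read and all the procedure's randomness. Since $R$ has conditional mean zero given the transcript $\mathcal T$,

$$\Big\|\mathrm E\Big[\sum_{j\in\text{group}}v_a(y_j)\,\Big|\,\mathcal T\Big]\Big\|^2=\big\|\mathrm E[R_{0,a}|\mathcal T]\big\|^2\le2b^2. \tag{9}$$

*From sums to individual blocks.* Put $W=\lfloor sB\rfloor\ge sB/2$. Draw $\tau$ uniformly from $\{0,\dots,W-1\}$ and keep only $y'_j=y_{j+\tau}$, $1\le j\le B-W$. Then

$$\mathrm E[v_a(y_i)|y']=\frac1W\sum_{j\in(i-W,\,i]\cap[B-W]}v_a(y'_j).$$

Split the $y'_j$ into consecutive groups of $G=\lceil\sqrt W\rceil$ blocks, the last possibly shorter, and process each group independently as above. The displayed sum consists of at most $W/G$ full groups and at most $2G$ other terms. The contributions of different groups, conditioned on the transcripts, are independent and centered. By (9), the sum in the statement is at most

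$$\frac{MB}{W^2}\Big(\frac{2b^2W}G+2GV^2\Big)\le\frac{6MBb^2}{W^{3/2}}\le\frac{17Mb^2}{s^{3/2}\sqrt B}\le\frac{b^4}{\sqrt B}.$$

The discarded blocks and the rejections each add at most $s$ to the loss. □

### 5.5. Construction of the Rule

The first stage hides every function of low degree. The bound on its length is what keeps the extra factor in (2) polylogarithmic.

We use the hypercontractive inequality [16, Theorem 10.21]: a function $f$ of degree at most $k$ in i.i.d. variables of law $q$ satisfies $\|f\|_4\le(\sqrt3\,q_1^{-1/4})^k\|f\|$. In particular,

$$\|f\|_4^2\le(3/q_1)^k\|f\|^2. \tag{10}$$

**Proposition 5.6 (Low degrees).** *There is an absolute constant $C_1$ with the following property. Let $k\ge2$ be a power of two and $0<s\le1/2$, with $1/s\le e^k$ and $1/q_1\le e^k$. Then some faithful finite rule has loss at most $3s$, has length $L$ with $k\le\ln L\le k^{C_1}$, and satisfies*

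$$\|\mathrm E[f|y]\|\le e^{-k}\|f\|$$

*for all $f$ in the span of degrees $1,\dots,k-1$.*

**Proof** Put $t=s/k$, $\eta=e^{-k}/(3k)$ and $\eta_j=3(2^j-1)\eta$. For $j=0,\dots,\log_2k$, we construct a faithful rule of length $L_j$ and loss at most $3jt$ whose conditional expectation operator has norm at most $\eta_j$ on degrees $1,\dots,2^j-1$. For $j=0$, take $L_0=1$ and publish the tag.

Given rule $j$, precede it by a scrambling of individual tags with parameters $m=L_j$ and $t$, and let $\Lambda$ be as in Lemma 5.4. The new length is at most $2L_j$. The bound $\eta_j$ still holds, because scrambling is a contraction that preserves degree.

Let $T$ be the map $f\mapsto \mathrm E[f|y]$ for this scrambled rule, restricted to degrees $1,\dots,2^{j+1}-1$. By (7), its squared Hilbert–Schmidt norm is at most

$$\sum_{1\le r<k}((n-1)\Lambda)^r\le(n\Lambda)^k.$$

Hence at most $M=\lceil(n\Lambda)^k/\eta^2\rceil$ singular values exceed $\eta$. Let $f_a$ be the corresponding orthonormal right singular vectors.

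Set $V=2(3/q_1)^k\sqrt M/\eta$, and let $v_a$ be $Tf_a\cdot\mathbf 1\{|Tf_a|\le V/2\}$ minus its mean. Then $|v_a|\le V$. Conditional expectation contracts $L^4$, so (10) gives $\|Tf_a-v_a\|\le\eta/\sqrt M$. Therefore

$$Tf=\sum_a\langle f,f_a\rangle v_a+e_f,\qquad \mathrm Ee_f=0,\qquad\|e_f\|\le2\eta\|f\|. \tag{11}$$

Apply Lemma 5.5 to the scrambled rule and the functions $v_a$, padded with zeros if there are fewer than $M$. Use the parameter $t$ and $B=\lceil b^8/\eta^4\rceil$ blocks, so that the bound in that lemma is at most $\eta^2$. This defines rule $j+1$, whose loss is larger by at most $3t$.

Let $f$ be a function of the $B$ input blocks with degrees in $1,\dots,2^{j+1}-1$. Decompose it orthogonally as $\sum_If_I$, according to the set $I$ of blocks met by the support of a multi-index. The functions $\mathrm E[f_I|y_1,\dots,y_B]$ are also orthogonal.

For the terms with $|I|=1$, use (11) in each block. The errors are orthogonal and have total norm at most $2\eta\|f\|$. By Cauchy–Schwarz and Lemma 5.5, the remaining part has norm at most $\eta\|f\|$ after conditioning on the final output.

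If $|I|\ge2$, every multi-index in $f_I$ has degree below $2^j$ in at least one of the first two blocks of $I$. Split $f_I$ into two orthogonal parts, according to whether this holds in the first block. Conditioning on the block outputs is a tensor product of contractions, and on each part one factor has norm at most $\eta_j$. These terms therefore contribute at most $\sqrt2\,\eta_j\|f\|$ in total. Since $3\eta+\sqrt2\,\eta_j\le\eta_{j+1}$, the induction is complete, and $\eta_{\log_2k}\le e^{-k}$.

It remains to bound the length. The logarithms of $n$, $1/q_1$, $1/t$ and $1/\eta$ are all $O(k)$. Using $k\ln x\le x+k\ln k$, we find

$$\ln M+\ln V=O\big(k^2+k\ln\ln(L_j+2)\big)=O(k^2+\ln L_j),$$

with absolute constants. Thus $\ln L_{j+1}=O(k^2+\ln L_j)$, and $\log_2k$ steps give $\ln L\le k^{C_1}$. Finally, $L\ge1/\eta\ge e^k$. □

The second stage makes the total leakage of a block decrease as the block grows.

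**Proposition 5.7 (Long blocks).** *There is an absolute constant $C_2\ge1$ with the following property. If $0<s\le1/24$ and*

$$\varepsilon\le\frac{s}{C_2\ln^{C_2}(1/(sq_1))}, \tag{12}$$

*then for every sufficiently large $N$ there is a faithful finite rule of length $N$, with loss at most $12s$ and $F(1)\le(\ln N)^{-8}$.*

**Proof** Let $k$ be the least power of two that is at least $\max\{k_0,8\ln(1/(sq_1))\}$, where $k_0$ is a large absolute constant.

*The initial rule.* Take the rule of Proposition 5.6 and precede it by a scrambling of individual tags with parameter $s$. The resulting rule has loss at most $4s$, and its length $L_0$ satisfies $k\le\ln L_0\le k^{C_1}+1$. The scrambling constant is $\Lambda\le80k^{2C_1}/s$, so (12) gives $e\varepsilon\Lambda\le1/10$ if $C_2$ is large enough.

The sum of $\lambda_\alpha^2$ over multi-indices with a given support of size $r$ is at most $\varepsilon^r$. By (7), after the scrambling alone, degree $r$ contributes at most $10^{-r}$ to $F(e)$. The subsequent rule multiplies this bound by $e^{-2k}$ if $r<k$, and does not increase it otherwise. Hence

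$$F(e)\le e^{-2k}\sum_{1\le r<k}10^{-r}+\sum_{r\ge k}10^{-r}\le e^{-k}.$$

*Parameters of the iteration.* For $j\ge0$, put

$$\theta_j=e^{-(3/2)^jk},\qquad u_j=e^{2^{-j}},\qquad s_j=2^{-j}s,\qquad d_j=2\cdot3^jk,$$

$$L_{j+1}=L_j^{100d_j},\qquad \Lambda_j=20\ln^2(L_{j+2})/s_j.$$

We have $\ln\ln L_{j+2}=O((j+1)^2\ln k)$. Since $\ln(1/s)\le k/8$, a large enough $k_0$ ensures that

$$2\Lambda_j\le\theta_j^{-1/4}\qquad\text{for all }j\ge0. \tag{13}$$

*The inductive step.* Suppose that a faithful rule of length $L_j$ has $F(u_j)\le\theta_j$. We claim that for every $N\in[L_{j+1},L_{j+2}]$ there is a faithful rule of length $N$ with $F(u_{j+1})\le\theta_{j+1}$, whose loss is larger by at most $4s_j$.

Put $B=\lfloor N/((1+s_j)L_j)\rfloor$. Run the given rule on $B+\lfloor s_jB\rfloor$ blocks and suppress any remaining tags. Scramble the block outputs with parameter $s_j$, keeping $B$ of them. The scrambling constant is at most $\Lambda_j$, and the extra loss so far is at most $s_j+L_j/N\le2s_j$.

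Now apply Lemma 5.5 to the kept blocks, with parameter $s_j$ and the functions

$$v_\beta(y)=\mathrm E[\varphi_\beta|y],\qquad1\le|\beta|\le d_j,$$

computed in any fixed orthonormal basis with $\varphi_0=1$. Since $n\le1/q_1\le L_j$, there are at most $L_j^{2d_j}$ such functions, each bounded by $L_j^{d_j}$. Hence $b\le L_j^{4d_j}$, whereas $B\ge L_j^{98d_j}$.

Fix an $\varepsilon$-trace and split the sum defining the new $F(u_{j+1})$ into three parts.

(i) *Multi-indices meeting $r\ge2$ blocks.* Given the block outputs, $\varphi_\alpha$ has conditional expectation equal to a product of $r$ mean-zero functions, one for each block. By (7), the multi-indices meeting exactly the set $I$ contribute at most $p_I\theta_j^r$. This part is therefore at most

$$\sum_{r\ge2}(\Lambda_j\theta_j)^r\le2\Lambda_j^2\theta_j^2 .$$

(ii) *Multi-indices within one block, of degree above $d_j$.* The same argument bounds this part by

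$$(u_{j+1}/u_j)^{d_j}\Lambda_j\theta_j=\Lambda_j\theta_j^2 .$$

(iii) *Multi-indices within one block, of degree at most $d_j$.* Their weights $u_{j+1}^{|\alpha|}\lambda_\alpha^2$ are at most $e^{d_j}$. Their unweighted sum is a squared Hilbert–Schmidt norm, so it may be computed in the fixed basis. The matrix $\mathrm P(\pi(a)=i)$ is a contraction, so by (7) the sum over all blocks is at most the sum over the kept blocks. Lemma 5.5 bounds this part by

$$e^{d_j}b^4/\sqrt B\le e^{d_j}L_j^{-33d_j}\le\theta_j^2 .$$

By (13), the three parts add up to at most $4\Lambda_j^2\theta_j^2\le\theta_j^{3/2}=\theta_{j+1}$. This proves the claim.

Taking $N=L_{j+1}$ continues the induction, and the intervals $[L_{j+1},L_{j+2}]$ cover all large $N$. The total loss is at most $4s+4\sum_js_j=12s$. Finally, (13) gives $F(1)\le\theta_j\le(2\Lambda_j)^{-4}\le(\ln N)^{-8}$. □

### 5.6. Critical Suppression

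**Theorem 5.8 (Lifetime unlinkability).** *There is an absolute constant $C$ with the following property. In the model of Sec. 3, for every positive profile $q$ and all $\varepsilon,\delta>0$, there is a faithful online rule of rate at most $\sigma$, where*

$$\frac{\sigma}{1-\sigma}\le C\,\varepsilon\,\Gamma^C,$$

*such that $\mathrm I(Z;Y)\le\delta$ for every $\varepsilon$-trace. The rule depends only on $q$, $\varepsilon$ and $\delta$. Consequently, (2) holds for every stationary trace of strength $\varepsilon$.*

**Proof** Suppose first that (12) holds for some $s\le1/24$. Cut the input into consecutive blocks of lengths $N_i=\lceil\exp(i^{1/4})\rceil$, $i\ge i_0$, and apply Proposition 5.7 independently to each block. By (6) and independence,

$$\mathrm I(Z;Y)\le\sum_{i\ge i_0}(\ln N_i)^{-8}\le\sum_{i\ge i_0}i^{-2}\le\delta$$

if $i_0$ is large enough.

The ratios $N_i/\sum_{j=i_0}^iN_j$ are $O(i^{-3/4})$, so they tend to zero and are square summable. Kolmogorov's strong law shows that the rate is at most $12s$. The output is infinite and faithful, and hence i.i.d. with law $q$.

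We now choose $s$. If $C_2\varepsilon\Gamma^{C_2}\le1/24$, take $s=C_2\varepsilon\Gamma^{C_2}$. Then $s\ge\varepsilon$, so $\ln(1/(sq_1))\le\Gamma$ and (12) holds. We obtain $\sigma/(1-\sigma)\le24s$.

Otherwise, take $s=1/24$ and $m=\lceil24C_2\varepsilon(4\Gamma)^{C_2}\rceil$. From each run of $m$ consecutive tags, keep one at a uniformly random position. Regard the $m$ corresponding trace symbols as a single symbol. Its likelihood ratio with the kept tag is $m^{-1}\sum_t\ell_t(x,z_t)$. The terms $\ell_t-1$ are orthogonal under the product law, so the new strength is at most $\varepsilon/m$.

This strength satisfies (12), because $\ln(24/q_1)\le4\Gamma$. Applying the first part of the proof to the kept tags publishes a fraction at least $1/(2m)$ of the original stream. Hence $\sigma/(1-\sigma)\le2m=O(\varepsilon\Gamma^{C_2})$.

The lower bound in (2) is Theorem 5.3. □

This protection combines with the profile protection of [1].

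**Corollary 5.9 (Flat and unlinkable).** *Let $\sigma$ be as in Theorem 5.8. For every $\delta>0$, an online rule publishes a long-run fraction at least $(1-\sigma)(1-\sigma_{\rm crit})$ of the tags, produces an exactly i.i.d. uniform stream, and has $\mathrm I(Z;Y)\le\delta$ for every $\varepsilon$-trace.*

*Suppose that $U$ independent users, with arbitrary positive profiles, follow such rules. An attacker who knows every profile and holds an $\varepsilon$-trace of every user identifies the author of a uniformly chosen published stream with probability at most $1/U+\sqrt{\delta/2}$.*

**Proof** After the rule of Theorem 5.8, keep each tag $x$ independently with probability $q_1/q_x$. This is the critical strategy of [1]. It keeps a fraction $nq_1$, produces a uniform stream, and cannot increase the leakage.

Given the author, Pinsker's inequality places the joint law of all traces and the chosen stream within total variation $\sqrt{\delta/2}$ of the law in which the stream is uniform and independent of the traces. That law does not depend on the author. □

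## 6. Examples

**A weakly correlated record.** Let the tags be uniform on two categories, and let each trace symbol agree with its tag with probability $(1+\beta)/2$, where $0<\beta\le1$. Then $\varepsilon=\beta^2$.

The histogram is already flat, so $\sigma_{\rm crit}=0$. Every sampling rule of rate below one has infinite leakage, and a faithful rule needs rate $1/2$ for exact independence. Nevertheless,

$$\sigma_{\rm link}=\beta^{2+o(1)}\qquad\text{as }\beta\to0 .$$

**A partial record.** Let the tags be uniform on $n$ categories, and let the trace reveal each tag independently with probability $\beta$. Then $\varepsilon=\beta(n-1)$.

Take $\beta=n^{-a}$ with $a>0$ fixed, and let $n\to\infty$. If $a>1$, the critical suppression rate is $n^{1-a+o(1)}$. If $a<1$, the fraction of tags that can be published is only $n^{a-1+o(1)}$.

In both cases the Shannon information per tag, $\beta\ln n$, tends to zero. The cost of unlinkability is thus governed by the χ²-information of the trace, even though leakage is measured by Shannon information.

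## 7. Concluding Remarks

For i.i.d. tags with a known profile, suppression alone can make an infinite history almost independent of a memoryless trace that the user never sees, provided that the original positions of the published tags stay hidden. Among faithful rules, the number of tags that must be suppressed per tag published equals the χ²-information of the trace, up to powers of $\Gamma$. The rate that suffices does not depend on the leakage tolerance $\delta$. No tag-independent pattern gives this protection at any rate below one.

The result is asymptotic, and the construction is not a practical algorithm. Its constants and block lengths are very large, and we make no claim about the cost of computing its conditional expectations. We have not determined the exact logarithmic factors in (2). Nor do we know whether the upper bound extends to tags or traces with memory.
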